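# Group Testing with Short Hashes: Exact Rates When Collisions May Be Correlated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In file comparison, one stores hashes of pools of $p$ files in order to identify, later, the $k\asymp p^\theta$ files that have changed. Scarlett and Johnson modelled hash collisions as independent Z-channel noise, and suggested that short hashes may be more economical than long ones. We ask how far their rates can be improved when the hash functions are designed jointly. Our files are uniformly random strings of at least $\log_2p$ bits, and changed files are redrawn independently of the hashes.

For Bernoulli pools and $q$-ary hashes, with $q$ a prime power, we determine the optimal rate of decoding from the hash values for every $\theta\in(0,1)$ and every Bernoulli parameter. The converse is strong and covers all hash functions. With one-bit hashes, each test remains a Z-channel and only the binary outcomes are used, yet the converse for independent noise can be exceeded by a factor of more than $1.7$ at every $\theta$. For arbitrary digests of $k(\log_2p+c)$ bits, we show that the optimal success probability tends to $\exp(-e\,2^{-c})$. Finally, for every $\theta>\frac{\log2}{1+\log2}$, a mixture of long and one-bit hashes needs fewer binary comparisons than any noiseless non-adaptive group testing design. Our decoders use exhaustive search, except for a polynomial-time scheme attaining the leading term $k\log_2p$.

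**Index Terms.** Group testing, Z-channel, file comparison, hashing, strong converse.

## I. Introduction

Group testing identifies a few defective items in a large population by testing pools of items [2]. In its application to file comparison [3], [4], the items are files and the defectives are the files that have been modified. A test compares a stored hash of a pool with a freshly computed one. An unchanged pool always gives a match, while a changed pool gives one only through a collision.

Scarlett and Johnson [1] used this application to motivate the Z-channel model. They suggested saving space by keeping the hashes short and treating collisions as noise. This noise has an unusual feature: the designer of the hash functions controls its dependence across tests. We determine how much this freedom is worth, both for the Bernoulli design of [1] and for arbitrary digests.

### A. Overview of Noiseless and Z-Channel Testing

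Let $S$ be a uniformly random $k$-subset of $[p]$, where $k$ is known and $k\asymp p^\theta$ for a fixed $\theta\in(0,1)$. A decoder outputs $\widehat S$, and its error probability is $P_{\rm e}=\mathbb P[\widehat S\ne S]$. A non-adaptive scheme with $n$ tests has rate $R=\frac1n\log_2\binom pk$. Logarithms are natural unless a base is shown.

Without noise, the optimal rate over all designs is [5, Thms. 1.1 and 1.2]
$$R_0(\theta)=\min\Big\{1,\ \frac{1-\theta}{\theta}\log2\Big\}.\tag{1}$$

Under Z-channel noise, each positive outcome is independently turned negative with probability $\rho$. In the Bernoulli design, each item joins each pool independently with probability $\nu/k$. By [1, Thm. 2], for any $\nu$, no decoder has $P_{\rm e}\to0$ at a rate above
$$\overline R^{(\rm Z)}(\theta,\rho)=\min\Big\{C_{\rm Z}(\rho),\ \frac{(1-\theta)(1-\rho)}{\theta\, e\log2}\Big\},\tag{2}$$
where $C_{\rm Z}$ is the channel capacity. This is stated in [1] for $\rho<1/2$. It extends to $\rho=1/2$ by continuity, since a decoder can add noise itself. We have $C_{\rm Z}(1/2)=\log_2\frac54$.

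### B. Group Testing with Hashes

The original files $W=(W_1,\dots,W_p)$ are independent and uniform on a finite set $\mathcal W$ with $|\mathcal W|\ge p$, and are independent of $S$. The current files $W'$ agree with $W$ outside $S$ and are redrawn independently and uniformly on $S$. With probability at least $1-k/p$, every redrawn file differs from its original.

**Definition 1.**

1. An *$m$-bit digest* is a stored value $M=f(W)$, where $f$ takes at most $2^m$ values.
2. A *hash test* consists of a pool and a function $f_t$ of the files in that pool. Its *outcome* is $Y_t=\mathbf 1\{f_t(W)\ne f_t(W')\}$. It is *$q$-ary* if $f_t$ takes values in a set of size $q$. The digest of $n$ tests is given by $f=(f_1,\dots,f_n)$.

The pools and functions may be random, and the functions may depend on the entire design and on one another. We call this randomness, together with any randomness in the decoder, the *seed*. It is independent of $(S,W,W')$ and known to the decoder. It is not counted as storage, since by averaging it can be fixed in advance.

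Independent uniformly random $q$-ary functions produce the Z-channel of [1] with $\rho=1/q$. Sufficiently long random hashes produce noiseless group testing.

Our converse results let the decoder see $M$ and all of $W'$. Our constructions use only $f(W)$ and $f(W')$. Their guarantees hold, over the random seed, for every fixed pair of collections differing in exactly $k$ files.

### C. Related Work

For independent noise, the results of [1] have been sharpened in several ways.

- Gebhard et al. [6] analyzed similar decoders under constant column weight designs.
- Chen and Scarlett [7] found exact thresholds for two random designs under symmetric noise.
- Coja-Oghlan et al. [8] proved a converse for the constant column weight design under general binary noise, and matched it efficiently using spatial coupling.

All such rates are at most the channel capacity and at most (1). Correlated collisions can exceed both limits.

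Work on file comparison is closer to our setting.

- Combining per-file signatures linearly goes back to Metzner [9] and Barbará and Lipton [10]. Rangarajan and Fussell [11] obtained the optimal order of $k\log p$ bits; see also the mismatch sketches in [14].
- Abdel-Ghaffar and El Abbadi [12] showed that $\min\{p,2k\}$ combined signatures are optimal for worst-case changes, assuming that individual signatures never collide. Minematsu and Kamiya [13] used linear relations among long authentication tags to store fewer tags than a disjunct matrix requires.
- One-way protocols for $k$ equality tests need $\Omega(k\log k)$ bits [15], [16]; see also [17].

The counting bound and the last item give a lower bound of $\max\{k\log_2(p/k),\Omega(k\log k)\}$. We show that the two costs add, and determine their sum to within $o(k)$ bits. To our knowledge, neither the leading constant nor the optimal rate for Bernoulli pools was known.

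Our use of entropy subadditivity is in the spirit of [15]–[17], and Lemma 5 adapts the counting argument of [18]. The constructions use unique-neighbor expansion [19], Gallager's bounding method [20] and concatenation [21]. Section V uses a first moment calculation of the kind in [22], followed by a step modelled on the definite defectives algorithm [24], [1].

## II. Summary of Main Results

### A. Highlights

- Theorem 1 gives the exact rate for Bernoulli pools when the hash functions may be chosen freely.
- Theorem 2 gives the limiting success probability of the best digest throughout the critical window. In particular, the optimal rate per stored bit is $1-\theta$.
- Theorem 3 shows that allowing collisions reduces the number of tests whenever $R_0(\theta)<1$.

### B. Preliminaries

**Notation.** Let $h$ be the binary entropy in nats, and let $H_q(x)=h(x)+x\log(q-1)$. We write $\Delta_i$ for the number of pools containing item $i$, $\Gamma(T)$ for the set of pools meeting $T\subseteq[p]$, and $\operatorname{wt}$ for Hamming weight. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$.

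For $x\le1-1/q$, a $q$-ary Hamming ball of length $n$ and radius $xn$ has at most $e^{nH_q(x)}$ points. We also use
$$\log\binom pk=k\log\frac{ep}k+o(k),\qquad \log\binom p\ell\le \ell\log\frac pk+k\quad(\ell\le k).\tag{3}$$

**Concentration bounds.** Suppose that a function of independent variables changes by at most $c_i$ when its $i$-th argument changes. Its variance is then at most $\sum c_i^2$ (Efron–Stein), and it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$ (McDiarmid); see [23].

**Fingerprints.** Each construction first applies independent uniformly random functions $g_i$ from $\mathcal W$ to a finite vector space. Put $e_i=g_i(W_i)-g_i(W_i')$. For fixed collections differing exactly on $S$, the blocks $e_i$ vanish outside $S$ and are independent and uniform on $S$. All achievability proofs condition on such a pair.

### C. Bernoulli Pools

Put $\rho=1/q$ and $\pi=(1-\rho)(1-e^{-\nu})$. Define $n^*=\max\{n_1,n_2,n_3\}$, where
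$$n_1=\frac{k\log p}{H_q(\pi)},\qquad n_2=\frac{k\log k}{(1-e^{-\nu})\log q},\qquad n_3=\frac{k\log k}{(1-\rho)\nu}.$$

**Theorem 1 (Bernoulli pools).** *Fix $\theta,\eta\in(0,1)$, $\nu>0$ and a prime power $q$. Consider $n$ pools from the Bernoulli design with parameter $\nu$.*

1. **[Achievability]** *If $n\ge(1+\eta)n^*$, there are random $\mathbb F_q$-valued hash functions and a decoder using only $f(W)-f(W')$ for which $P_{\rm e}\to0$. Given the pools and the files, each test containing a changed file is negative with probability exactly $\rho$.*
2. **[Converse]** *If $n\le(1-\eta)n^*$, then $P_{\rm e}\to1$ for every choice of $q$-ary hash functions and every decoder.*

*The optimal rate is therefore*
$$R^*(\theta,\nu,q)=\frac{1-\theta}{\log2}\min\Big\{H_q(\pi),\ \frac{(1-e^{-\nu})\log q}{\theta},\ \frac{(1-\rho)\nu}{\theta}\Big\}.$$

*Proof.* See Section III. ∎

**Remark 1.**

1. For $q=2$, the vector $f(W)-f(W')$ is the vector of test outcomes. The design, the observations and the marginal law of each test are then those of [1] with $\rho=1/2$. Only the independence of the noise is dropped. For $q>2$, our decoder uses more than the binary outcomes.
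2. The term $n_1$ comes from the number of likely difference vectors, $n_2$ from the number of pools containing a defective, and $n_3$ from defectives that lie in unusually few pools.
3. Each term can dominate. For $q=2$ and $\nu=1$, the maximum passes from $n_1$ to $n_2$ at $\theta\approx0.70$. For fixed $\theta$ and small $\nu$, it is $n_3$.

### D. Arbitrary Digests

**Theorem 2 (Arbitrary digests).** *Fix $\theta\in(0,1)$.*

1. **[Exact limit]** *If $m=k(\log_2p+c)+o(k)$ for a fixed $c\in\mathbb R$, the optimal success probability over all $m$-bit digests and decoders tends to $\exp(-e\,2^{-c})$.*
2. **[Efficient decoding]** *For each fixed $\eta>0$, a digest of at most $(1+\eta)k\log_2p$ bits achieves $P_{\rm e}\to0$ with a decoder that runs in time polynomial in $p$, given $f(W)$ and $f(W')$.*

*Proof.* See Section IV and Appendix B. ∎

The constructions for Theorem 2 use standard coding ideas, and the main contribution is the converse. Since $R^*(\theta,\nu,2)\to1-\theta$ as $\nu\to\infty$, one-bit hashes of Bernoulli pools come arbitrarily close to the best rate of any digest. In this sense, the suggestion in [1] to use short hashes is optimal once the hashes are correlated.

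### E. Comparison with Independent Noise and Noiseless Testing

Bounding the minimum in (2) by the average of its terms with weights $1-\theta$ and $\theta$ gives $\overline R^{(\rm Z)}(\theta,\frac12)\le0.588(1-\theta)$. Hence, for every $\theta$ and a large enough constant $\nu$, correlated one-bit hashes exceed (2) by a factor of more than $1.7$. If $\theta>\log2$, they also exceed the noiseless rate (1). Mixing two hash lengths extends the latter gain to the whole range where $R_0(\theta)<1$.

**Theorem 3 (Mixed hash lengths).** *Fix $\theta\in\big(\frac{\log2}{1+\log2},1\big)$. Non-adaptive hash tests, with unrestricted pools and hashes of either one bit or $O(\log p)$ bits, achieve $P_{\rm e}\to0$ at every rate below*
$$R_{\rm mix}(\theta)=\frac{1-\theta}{1-(1-\theta)\log2},$$
*using only the binary outcomes $Y_t$. Moreover, $R_{\rm mix}(\theta)>R_0(\theta)$.*

*Proof.* See Section V. ∎

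The following rates are in bits per binary test outcome.

| Setting | $\theta=0.2$ | $\theta=0.5$ | $\theta=0.8$ |
|---|---|---|---|
| Independent one-bit hashes, upper bound (2) | 0.322 | 0.265 | 0.066 |
| Correlated one-bit hashes, $\nu=1$ | 0.720 | 0.450 | 0.158 |
| Correlated one-bit hashes, $\nu\to\infty$ | 0.800 | 0.500 | 0.200 |
| Noiseless optimum (1) | 1 | 0.693 | 0.173 |
| Mixed hash lengths, Theorem 3 | – | 0.765 | 0.232 |

## III. Proof of Theorem 1 (Bernoulli Pools)

### A. Achievability via Local Codes

Each file encodes a fingerprint of about $\log_qk$ symbols with a linear code, and adds one code symbol to each of its pools. Files in few pools use shorter fingerprints, so that their codes still have good distance.

We may take $n=\lceil(1+\eta)n^*\rceil$, giving any further pools independent random hashes and ignoring them. Then $\Delta:=\nu n/k=\Theta(\log p)$. Choose $\gamma\in(0,1)$ so small that
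$$(1+\eta)(1-\rho^{1-\gamma})\ge(1+\eta/2)(1-\rho).$$
Since $\Delta_i\sim\mathrm{Binomial}(n,\nu/k)$ and $n\ge(1+\eta)n_3$,
$$\mathbb E\big[\rho^{(1-\gamma)\Delta_i}\big]\le e^{-\Delta(1-\rho^{1-\gamma})}\le k^{-1-\eta/2}.\tag{4}$$

Let $\delta\in(0,1-\rho)$ satisfy $H_q(\delta)=\frac\gamma2\log q$. Put $b=\lceil\log_q(k\log^2p)\rceil$ and $\Delta_0=\frac\eta4\log_qk$. Call item $i$ *heavy* if $\Delta_i\ge\Delta_0$, and *light* otherwise. Set $b_i=\min\{b,\lfloor(1-\gamma)\Delta_i\rfloor\}$ for heavy items and $b_i=1$ for light items. We regard $\mathbb F_q^{b_i}$ as a subspace of $\mathbb F_q^b$ by padding with zeros.

> **Hashing and decoding for Bernoulli pools**
>
> 1. Independently for each $i$, choose an $n\times b$ matrix $A_i$ whose $t$-th row is zero unless pool $t$ contains $i$. For light $i$, the remaining rows equal $(1,0,\dots,0)$. For heavy $i$, they are independent and uniform, conditioned on two properties:
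>    - none of them vanishes on its first $b_i$ entries;
>    - $\operatorname{wt}(A_iz)\ge\delta\Delta_i$ for every nonzero $z\in\mathbb F_q^{b_i}$.
> 2. With fingerprints $g_i:\mathcal W\to\mathbb F_q^{b_i}$, store $f(W)=\sum_iA_ig_i(W_i)$.
> 3. Given $D=f(W)-f(W')=\sum_iA_ie_i$, search for blocks $e_i'\in\mathbb F_q^{b_i}$ with $\sum_iA_ie'_i=D$, such that exactly $k$ blocks are nonzero and all of these belong to heavy items. Output their indices.

For a heavy item, the probability that one of the two properties fails before conditioning is at most
$$\Delta_iq^{-b_i}+q^{b_i-\Delta_i}e^{\Delta_iH_q(\delta)}\le\Delta_iq^{-b_i}+q^{-\gamma\Delta_i/2}=o(1),$$
uniformly over $\Delta_0\le\Delta_i\le n$. The conditioning therefore increases probabilities by a factor of at most $2$ per item.

Each changed file in pool $t$ adds a nonzero linear functional of its uniform block $e_i$ to $D_t$. So $D_t$ is uniform whenever the pool has changed, which proves the claim about individual tests.

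**Lemma 1.** *W.h.p., every $i\in S$ is heavy and has $e_i\ne0$.*

*Proof.* By (4) and Markov's inequality, an item is light with probability at most $q^{\Delta_0}k^{-1-\eta/2}=k^{-1-\eta/4}$. A defective is heavy with $e_i=0$ with probability at most $q^{-b}+qk^{-1-\eta/2}$. Both bounds are $o(1/k)$. ∎

On the event of Lemma 1, the true vector $e$ is a solution in Step 3. For any other solution $e'$, define
$$L=\{i\in S:e'_i=0\},\qquad J=\{i\in S:e'_i\notin\{0,e_i\}\},\qquad N=\{i\notin S:e'_i\ne0\}.$$
Write $\ell=|L|=|N|$ and $j=|J|$. We treat small and large values of $\ell+j$ separately.

**Analysis of nearby solutions.** For $T\subseteq[p]$, let $\operatorname{ex}(T)=\sum_{i\in T}\Delta_i-|\Gamma(T)|$.

**Lemma 2.** *There is a constant $\epsilon>0$ such that, w.h.p., $\operatorname{ex}(T)<\delta\Delta_0|T|/2$ for all $T$ with $1\le|T|\le2\epsilon k$.*

*Proof.* Let $w=|T|$ and $x=w\nu/k\le2\epsilon\nu<1$. We have $\operatorname{ex}(T)=\sum_t(Z_t-1)_+$, where the $Z_t$ are independent $\mathrm{Binomial}(w,\nu/k)$ variables. Since $\mathbb P[Z_t=r]\le x^r/r!$,
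$$\mathbb E\big[x^{-(Z_t-1)_+}\big]\le1+x\sum_{r\ge2}\frac1{r!}\le e^x.$$
By Markov's inequality, $T$ violates the claim with probability at most $\big((2\epsilon\nu)^{\delta\Delta_0/2}e^\Delta\big)^w$. Both $\Delta_0$ and $\Delta$ are $\Theta(\log p)$, so this is at most $p^{-2w}$ for small enough $\epsilon$. A union bound over $T$ finishes the proof. ∎

Suppose that $\ell+j\le\epsilon k$, and take $T=L\cup J\cup N$. The vectors $A_i(e_i-e_i')$, $i\in T$, have total weight at least $\delta\Delta_0|T|$. Pools containing two or more members of $T$ account for at most $2\operatorname{ex}(T)<\delta\Delta_0|T|$ of their nonzero entries. Some entry is therefore not cancelled, so $e'$ cannot be a solution.

**Analysis of distant solutions.** We make two changes that have no effect on the event of Lemma 1. Light items receive unconditioned uniform rows in their pools, and every zero block $e_i$ with $i\in S$ is replaced by $(1,0,\dots,0)$.

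Fix disjoint $L,J\subseteq S$ with $\ell+j>\epsilon k$, and put $V=\sum_{i\in L}A_ie_i$. Let $\mathcal E_{L,J}$ be the event that
$$V+\sum_{i\in J\cup N}A_iz_i=0\tag{5}$$
for some $\ell$-set $N\subseteq S^c$ and some nonzero vectors $z_i\in\mathbb F_q^b$. By (3), the number $K$ of choices of $(N,z)$ satisfies
$$\log K\le\ell\log p+j\log k+o(n).\tag{6}$$

Let $Q_u$ be the mixture of the point mass at $0$, with weight $u$, and the uniform law on $\mathbb F_q$, with weight $1-u$. Put $u=(1-\nu/k)^\ell$. Without the conditioning in Step 1, $V$ and $\sum_{i\in N}A_iz_i$ would each have independent coordinates with law $Q_u$. Define
$$P_t=\begin{cases}\rho,&t\in\Gamma(J),\\ Q_u(V_t),&t\notin\Gamma(J).\end{cases}$$
Given $V$ and the pools of the items in $J$, a fixed choice of $(N,z)$ satisfies (5) with probability at most $2^k\prod_tP_t$. The factor $2^k$ pays for the conditioning of the items in $J\cup N$.

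Apply the union bound and the inequality $\min\{1,a\}\le a^s$, for $s\in(0,1)$. Then remove the conditioning of the items in $L$, at the cost of another factor $2^k$. This gives
$$\mathbb P[\mathcal E_{L,J}]\le4^kK^s\big(\mathbb E_0[P_1^s]\big)^n,\tag{7}$$
where $\mathbb E_0$ refers to the unconditioned law, under which the $P_t$ are i.i.d.

Define
$$F(x,y)=(1-e^{-\nu y})\log q+e^{-\nu y}H(Q_{e^{-\nu x}}),\tag{8}$$
where $H$ is Shannon entropy. Uniformly in $\ell$ and $j$, we have $\mathbb E_0[-\log P_1]=F(\ell/k,j/k)+o(1)$ and $\mathbb E_0[\log^2P_1]\le C:=q+\log^2q$. Since $e^{-a}\le1-a+a^2$ for $a\ge0$,
$$\log\mathbb E_0[P_1^s]\le-sF(\ell/k,j/k)+Cs^2+o(1).$$
Lemma 7 in Appendix A, together with $n\ge(1+\eta)\max\{n_1,n_2\}$, gives
$$nF(\ell/k,j/k)\ge(1+\eta)(\ell\log p+j\log k).$$
Substituting these bounds and (6) into (7), we obtain
$$\log\mathbb P[\mathcal E_{L,J}]\le-s\eta\epsilon\,k\log k+Cs^2n+o(n).$$
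As $n=\Theta(k\log k)$, the right side is $-\Omega(k\log k)$ for a small constant $s$. There are at most $3^k$ pairs $(L,J)$, so w.h.p. $e$ is the only solution. ∎

### B. Algorithm-Independent Converse

An arbitrary hash function need not be built from fingerprints, so we first need a general notion of a collision at a single file. We define one through the posterior distribution. Such collisions turn out to be conditionally independent, and any one of them almost always defeats the decoder.

Lemmas 3–5 apply to every digest. We prove them for a fixed seed; their bounds do not depend on it, so they also hold after averaging.

For $T\subseteq[p]$, a digest value $y$ and $w\in\mathcal W^p$, let
$$\Lambda_T(y,w)=\mathbb P[f(W)=y\mid W_{T^c}=w_{T^c}].$$
If $T$ is the set of redrawn files, the observation $(M,W')$ has mass function $\mathbb P_T(y,w)=|\mathcal W|^{-p}\Lambda_T(y,w)$.

Let $\mathcal F=(S,M,W_{S^c})$ and $\Lambda=\Lambda_S(M,W')$. Note that $\Lambda$ is determined by $\mathcal F$. Put $\tau=\sqrt{k/p}$, and take $p$ large enough that $\tau\le1/2$. For $i\in S$, define
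$$\mu_i(v)=|\mathcal W|\,\mathbb P[W_i=v\mid\mathcal F],\qquad B_i=\{v:\mu_i(v)>\tau\},\qquad\beta_i=\frac{|B_i|}{|\mathcal W|}.$$
By construction,
$$\mathbb P[W_i\notin B_i\mid\mathcal F]\le\tau,\tag{9}$$
so $\beta_i>0$. We say that file $i$ *collides* if $W'_i\in B_i$. The conditional expected number of collisions is $\Phi=\sum_{i\in S}\beta_i$.

**Lemma 3.** *For every decoder and every $a\ge0$, we have $\mathbb P[\widehat S=S,\ \Phi\ge a]\le e^{-a}+2\tau$.*

*Proof.* Given $\mathcal F$, the files $W'_i$, $i\in S$, are independent and uniform. The conditional probability that none collides is $\prod_i(1-\beta_i)\le e^{-\Phi}$.

By Bayes' rule, $\mu_i(W'_i)=\mathbb P_{S\setminus\{i\}}(M,W')/\mathbb P_S(M,W')$. Thus $\mathbb P_S<\tau^{-1}\mathbb P_{S\setminus\{i\}}$ at every observation where $i$ collides. The probability that the decoder succeeds and some file collides is therefore at most
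$$\frac1{\tau\binom pk}\sum_{|T|=k}\sum_{i\in T}\mathbb P_{T\setminus\{i\}}[\widehat S=T]
=\frac1{\tau\binom pk}\sum_{|U|=k-1}\ \sum_{i\notin U}\mathbb P_U\big[\widehat S=U\cup\{i\}\big].$$
For each $U$, the events in the inner sum are disjoint. The expression is hence at most
$$\frac{\binom p{k-1}}{\tau\binom pk}=\frac{k}{\tau(p-k+1)}\le2\tau.\qquad∎$$

The next lemma shows that collisions are rare only if the likelihood $\Lambda$ is small.

**Lemma 4.** *We always have*
$$\Phi\ge k\exp\Big(-\frac{k^{-1}\log(1/\Lambda)+h(\tau)}{1-\tau}\Big).$$

*Proof.* Condition on a value of $\mathcal F$. Then $W_S$ is uniform on a set of size $\Lambda|\mathcal W|^k$, so its entropy is $k\log|\mathcal W|-\log(1/\Lambda)$. Splitting according to whether $W_i\in B_i$ and using (9), the entropy of $W_i$ is at most
$$\log|\mathcal W|+h(\tau)-(1-\tau)\log(1/\beta_i).$$
Subadditivity of entropy gives $(1-\tau)\sum_{i\in S}\log(1/\beta_i)\le\log(1/\Lambda)+kh(\tau)$. The claim follows from the arithmetic–geometric mean inequality. ∎

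Since $\tau\log k\to0$, Lemmas 3 and 4 imply that, for any $a=a_p\le k$ bounded away from zero,
$$\mathbb P\big[\widehat S=S,\ \Lambda\ge(a/k)^k\big]\le e^{-a(1-o(1))}+o(1).\tag{10}$$
In the other direction, success requires $\Lambda$ to be large.

**Lemma 5.** *For each $w\in\mathcal W^p$, let $\mathcal M(w)$ be a set of at most $N_0$ digest values. Then*
$$\mathbb P\Big[\widehat S=S,\ M\in\mathcal M(W'),\ \Lambda\le\frac{1}{kN_0}\binom pk\Big]\le\frac1k.$$

*Proof.* At most $N_0|\mathcal W|^p$ observations $(y,w)$ have $y\in\mathcal M(w)$. Each is decoded correctly for at most one set $T$. Its contribution is $\binom pk^{-1}|\mathcal W|^{-p}\Lambda_T(y,w)$, which on the stated event is at most $|\mathcal W|^{-p}/(kN_0)$. ∎

The last lemma uses the pools.

**Lemma 6.** *For $q$-ary hash tests and $i\in S$, we have $\mathbb E[1/\beta_i\mid\text{seed},S]\le4q^{\Delta_i}$.*

*Proof.* Fix the seed and $S$, and let $\langle\cdot\rangle$ denote the uniform average over $\mathcal W$. By (9) and Cauchy–Schwarz,
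$$\tfrac14\le\langle\mu_i\mathbf 1_{B_i}\rangle^2\le\beta_i\langle\mu_i^2\rangle.$$
Define $\mu_i'$ in the same way as $\mu_i$, but conditioning on $M$ and all original files other than $W_i$. Jensen's inequality gives $\mathbb E\langle\mu_i^2\rangle\le\mathbb E\langle(\mu_i')^2\rangle$.

Given those other files, the digest partitions the values of $W_i$ into at most $q^{\Delta_i}$ cells. A cell of relative size $r$ occurs with probability $r$ and gives $\langle(\mu_i')^2\rangle=1/r$. Hence $\mathbb E\langle(\mu_i')^2\rangle\le q^{\Delta_i}$. ∎

We now prove the converse. By adding pools with constant hashes, we may assume that $n=\lfloor(1-\eta)n^*\rfloor$. Binomial concentration gives $|\Gamma(S)|=(1-e^{-\nu}+o(1))n$ w.h.p. For each $p$, one of the following cases applies.

**Case 1 ($n^*=n_1$).** Condition on the seed, $S$ and $W_{S^c}$. For $t\in\Gamma(S)$, the values $f_t(W)$ and $f_t(W')$ are i.i.d. on $q$ symbols, so they differ with probability at most $1-\rho$. For other $t$, they agree.

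Changing the pair $(W_i,W'_i)$ changes $\sum_tY_t$ by at most $\Delta_i$. The conditional variance of this sum is thus at most $\sum_{i\in S}\Delta_i^2$, whose expectation is $O(k\log^2p)=o(n^2)$. By Chebyshev's inequality, $M$ is w.h.p. within Hamming distance $(\pi+o(1))n$ of $f(W')$.

Apply Lemma 5 to these Hamming balls, for which we may take $\log N_0=nH_q(\pi)+o(n)$. Apart from an event of probability $o(1)$, success implies
$$\log\frac1\Lambda\le(1-\eta)k\log p-k\log\frac pk+o(n)\le\Big(1-\frac\eta2\Big)k\log k.$$
By (10) with $a=k^{\eta/2}$, the success probability tends to zero.

**Case 2 ($n^*=n_2$).** Given the seed, $S$ and $W_{S^c}$, the digest takes at most $q^{|\Gamma(S)|}$ values, and $\Lambda$ is the probability of the realized value. Hence $\Lambda\ge q^{-|\Gamma(S)|}/k$ with probability at least $1-1/k$. It follows that $\log(1/\Lambda)\le(1-\eta/2)k\log k$ w.h.p., and (10) applies as in Case 1.

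**Case 3 ($n^*=n_3$).** Let $\Psi=\sum_{i\in S}\rho^{\Delta_i}$. Its terms are i.i.d. and lie in $[0,1]$, so $\operatorname{Var}\Psi\le\mathbb E\Psi$. Moreover,
$$\mathbb E\Psi=k\Big(1-\frac{(1-\rho)\nu}k\Big)^n\ge k^{\eta-o(1)}.$$
Thus $\Psi\ge k^{\eta/2}$ w.h.p. By Cauchy–Schwarz,
$$\Psi^2\le\Phi\sum_{i\in S}\frac{\rho^{2\Delta_i}}{\beta_i}.$$
By Lemma 6, the last sum has mean at most $4\Psi$ given the seed and $S$. Markov's inequality shows that it is at most $\Psi^{3/2}$ w.h.p. Hence $\Phi\ge k^{\eta/4}$ w.h.p., and Lemma 3 gives $P_{\rm e}\to1$. ∎

## IV. Proof of Theorem 2 (Arbitrary Digests)

We prove the first part here. Put $\lambda=e\,2^{-c}$.

### A. Achievability via Random Linear Hashing

Fix $\lambda'>\lambda$. By the prime number theorem, there is a prime $Q=(1+o(1))k/\lambda'$. Use fingerprints in $\mathbb F_Q$, and store their image under a uniformly random linear map $\mathbb F_Q^p\to\mathbb F_Q^r$, where $r=\lfloor m/\log_2Q\rfloor$. The decoder looks for a vector of weight $k$ whose image is the difference of the two digests, and outputs its support.

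The true vector $e$ has weight $k$ with probability $(1-1/Q)^k\to e^{-\lambda'}$. The probability that another vector of weight $k$ has the same image is at most
$$\binom pkQ^{k-r}\le\Big(\frac{ep}k\Big)^kQ^{k+1}2^{-m}=\Big(\frac\lambda{\lambda'}+o(1)\Big)^k\to0.$$
Letting $\lambda'\downarrow\lambda$ shows that the optimal success probability is at least $e^{-\lambda}-o(1)$.

### B. Algorithm-Independent Converse

Apply Lemma 5 with $\mathcal M(w)$ equal to the whole range of $f$ and $N_0=2^m$. By (3), apart from an event of probability at most $1/k$, success implies
$$\Lambda\ge\frac1{k2^m}\binom pk=\Big(\frac{\lambda+o(1)}k\Big)^k.$$
By (10), the success probability is at most $e^{-\lambda}+o(1)$. ∎

## V. Proof of Theorem 3 (Mixed Hash Lengths)

The long hashes locate $S$ approximately. The one-bit hashes then identify all but a polynomially small fraction of $S$ with certainty. The remaining defectives are found among the positive long tests that are still unexplained.

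Fix a small $\epsilon>0$, and put
$$B=\Big\lceil\frac k{\log2}\Big\rceil,\qquad d=\Big\lceil(1+\epsilon)\log\frac pk\Big\rceil,\qquad b=\Big\lceil\log_2k-\log\frac pk\Big\rceil.$$
The assumption on $\theta$ ensures that $b$ is positive and of order $\log p$. We use two groups of tests.

- **Long tests.** There are $d$ blocks of $B$ pools, and each item independently joins one uniformly random pool in each block. The hashes are independent random functions with $2\lceil\log_2p\rceil$ bits. W.h.p. none collides, so we treat these tests as noiseless.
- **Short tests.** Each file has a fingerprint in $\mathbb F_2^b$. We use $\lceil kb+2\epsilon k\log_2p\rceil$ one-bit hashes, each an independent uniformly random parity of all the fingerprint bits. Their outcomes are the corresponding parities of $e$.

The total number of tests is
$$\big(1-(1-\theta)\log2+O(\epsilon)+o(1)\big)\,k\log_2p,$$
so the rate approaches $R_{\rm mix}(\theta)$ as $\epsilon\to0$. The inequality $R_{\rm mix}(\theta)>R_0(\theta)$ rearranges to $\theta>\frac{\log2}{1+\log2}$.

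**Analysis of first step.** The decoder lists all $k$-sets consistent with the long tests. We claim that, w.h.p., each has at most $\epsilon k$ elements outside $S$.

For $L\subseteq S$ with $|L|=\ell=xk$, let $N_r(L)$ be the number of pools in block $r$ that miss $S\setminus L$. Its mean is $(2^{x-1}+o(1))B$, and its variance is at most $k$. The sum $\sum_r|N_r(L)-\mathbb EN_r(L)|$ has mean at most $d\sqrt k$, and changes by at most one when one of the $kd$ placements of defectives changes. By McDiarmid's inequality, it exceeds its mean by $kd^{2/3}$ with probability at most $e^{-2kd^{1/3}}$. Thus, w.h.p., it is $o(kd)$ simultaneously for all $2^k$ sets $L$.

Condition on such placements of the defectives, and replace $L$ by a fixed set of $\ell$ non-defectives. Among the $N_r(L)$ pools above, the subset also missed by the new items has a permutation-invariant law. For consistency, it must equal one specified subset of size $N_r(\emptyset)$. The probability of consistency is therefore at most
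$$\prod_{r=1}^d\binom{N_r(L)}{N_r(\emptyset)}^{-1}=\exp\Big(-dB\big(2^{x-1}h(2^{-x})+o(1)\big)\Big),$$
by Stirling's formula and the uniform continuity of $(s,t)\mapsto s\,h(t/s)$ on $0\le t\le s\le1$.

For $u\in[\frac12,1]$, we have $-(1-u)\log(1-u)\ge-u\log u$, since the difference is concave there and vanishes at both ends. Taking $u=2^{-x}$ gives $2^{x-1}h(2^{-x})\ge x\log2$. So the probability above is at most $e^{-d\ell+o(kd)}$. By (3), the expected number of consistent sets with $\ell>\epsilon k$ is at most
$$2^k\exp\Big(-\epsilon^2k\log\frac pk+o(k\log p)\Big)\to0.$$

**Analysis of second step.** On the preceding event, the list has at most $2^kp^{\epsilon k}$ sets. At most $2^{k+kb}p^{\epsilon k}$ fingerprint difference vectors are supported within a listed set, and $e$ is one of them. The parities are independent of this collection and of $e$. With probability at least $1-2^kp^{-\epsilon k}$, only $e$ agrees with all short tests. The decoder thus learns $S_1=\{i:e_i\ne0\}$.

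**Analysis of third step.** Let $S_0=S\setminus S_1$. Each defective belongs to $S_0$ with probability $2^{-b}$, independently of the pools. Call a long test *unexplained* if it is positive and contains no member of $S_1$. For a large constant $K$, the decoder outputs $S_1$ together with every item lying in at least $K$ unexplained tests.

By Markov's inequality, $|S_0|\le k2^{-b/2}$ w.h.p. Each block has at most $|S_0|$ unexplained tests, and the placements of a non-defective are independent of them. On this event, a given non-defective is output with probability at most $(d2^{-b/2})^K$, which is $o(1/p)$ for large enough $K$.

For a given defective, the number of blocks in which it shares its pool with no other defective is $\mathrm{Binomial}(d,\frac12+o(1))$. If it belongs to $S_0$, all these pools are unexplained. The expected number of missed defectives is therefore at most
$$k2^{-b}\,2^{-d(1-o(1))}\le2^{-(\epsilon-o(1))\log(p/k)}\to0.\qquad∎$$

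## VI. Conclusion

In file comparison, the Z-channel describes a single hash test exactly, but treating collisions as independent loses a constant factor in the rate. We have found the optimal rate for Bernoulli pools with jointly designed hashes, and the limiting success probability of the best digest of any kind. Both converses rest on the same conflict: identifying $S$ requires a large likelihood, while avoiding every single-file collision requires a small one.

Two questions remain open. We do not know whether the rate in Theorem 1 can be attained in polynomial time. We also have no converse matching Theorem 3, so the optimal number of binary comparisons with hashes of unrestricted length is undetermined for $\theta>\frac{\log2}{1+\log2}$.

## Appendix

### A. Technical Lemma Regarding the Function $F$

**Lemma 7.** *For $x,y\ge0$ with $x+y\le1$, the function in (8) satisfies*
$$F(x,y)\ge xH_q(\pi)+y(1-e^{-\nu})\log q.$$

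*Proof.* The right side equals $xF(1,0)+yF(0,1)$. Let $\phi(u)=\log q-H(Q_u)$. Then $\phi(0)=0$ and
$$\phi'(u)=(1-\rho)\big[\log(1+(q-1)u)-\log(1-u)\big].$$
So $\phi$ is increasing and convex. Also, $\phi'(u)$ is convex as a function of $\log u$, because both $\log(1+(q-1)u)$ and $-\log(1-u)$ are. The same then holds for $\phi(u)/u=\int_0^1\phi'(uw)\,dw$. Hence $G(x)=e^{\nu x}\phi(e^{-\nu x})$ is convex in $x$.

Let $\sigma=x+y$, which we may assume is positive. We have $F(x,y)=\log q-e^{-\nu\sigma}G(x)$, so $F$ is concave on each segment where $\sigma$ is constant. Thus
$$F(x,y)\ge\frac x\sigma F(\sigma,0)+\frac y\sigma F(0,\sigma).$$
The functions $F(\sigma,0)=\log q-\phi(e^{-\nu\sigma})$ and $F(0,\sigma)=(1-e^{-\nu\sigma})\log q$ are concave and vanish at $\sigma=0$. They are therefore at least $\sigma F(1,0)$ and $\sigma F(0,1)$, respectively. ∎

### B. Proving Theorem 2 (Efficient Decoding) via Concatenation

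We may assume that $\eta<1$. Use fingerprints in $\mathbb F_2^b$ with $b=\lceil\log_2(k\log k)\rceil$. W.h.p. the nonzero blocks of $e$ are exactly those in $S$, so it suffices to recover $e$.

Let $\kappa$ be a large constant, and put $K=\lceil(1+\eta/4)\kappa\rceil$. Assign the files independently and uniformly to $B=\lceil k/\kappa\rceil$ groups. W.h.p., every group has at most $2p/B$ files. Each group then has at most $G^K$ vectors with at most $K$ nonzero blocks, where $G=1+2^{b+1}p/B=p^{1+o(1)}$.

For each group, store $\lceil(K+1)\log_2G\rceil$ uniformly random parities of its fingerprint bits. The decoder searches that group for a vector with at most $K$ nonzero blocks matching the parity differences, and uses zero if there is none. This takes time $p^{O(K)}$. With probability at least $1-B/G=1-o(1)$, every group with at most $K$ defectives is decoded correctly.

Let $U$ be the number of defectives in groups containing more than $K$ defectives. By Chebyshev's inequality,
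$$\mathbb EU=k\,\mathbb P[\mathrm{Binomial}(k-1,1/B)\ge K]\le\frac{16k}{\eta^2\kappa}.$$
Moving one defective changes $U$ by at most $K+1$, so $\operatorname{Var}U=O(k)$. For large enough $\kappa$, we have $U\le\eta k/16$ w.h.p. A group with $r>K$ defectives contributes at most $r+K\le2r$ incorrect blocks. The estimate $\hat e$ therefore differs from $e$ in at most $\eta k/8$ blocks.

Embed the fingerprints $\mathbb F_2$-linearly in the field of size $2^{\lceil\log_2(p+1)\rceil}$, and also store a Reed–Solomon syndrome of length $2\lceil\eta k/8\rceil$ of the fingerprint vector. By linearity, the decoder obtains the syndrome of $e-\hat e$, from which it recovers $e-\hat e$ in polynomial time. The total storage is
$$\Big(\frac{K+1}\kappa+\frac\eta4+o(1)\Big)k\log_2p\le(1+\eta)k\log_2p$$
for large enough $\kappa$ and $p$. ∎
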